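# Policy Iteration for Finite Population LQG Social Control with Indefinite Weights: A Comparison Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Guo, Wang and Wang for policy iteration in finite-population linear quadratic Gaussian (LQG) social control with multiplicative noise and indefinite weights. In the infinite-horizon case, we assume stabilizing initial gains and strict feasibility of two linear matrix inequalities (LMIs). Then every gain is stabilizing, and the value matrices decrease geometrically to the stabilizing solutions of two algebraic Riccati equations (AREs). The proof compares the iterates with a feasible point of the LMIs. It uses no spectral theory, and the solvability of the AREs comes out of the same argument. One weight in the second LMI differs from the printed one, under which the second iteration can fail to be monotone. In the finite-horizon case with a regular Riccati solution, the iteration is exact after finitely many steps. Given exact moments that satisfy a rank condition, both results carry over to model-free iterations.

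## 1 Introduction

In decentralized social control, several agents minimize a common cost while each observes only its own state. For LQG models the feedback gains are determined by two Riccati equations. Learning these gains from data rests on the convergence of policy iteration for those equations.

### 1.1 Mean field control

Huang, Caines and Malhamé [2] constructed strategies that are asymptotically socially optimal for large populations. Populations of fixed size were treated in [3], and in discrete time with indefinite weights in [4]. For indefinite mean-field problems on an infinite horizon, see [5].

Guo, Wang and Wang [1] proposed policy iteration for the finite-population model. Their central result consists of the two theorems of [1, Section 4.1]: despite the indefinite weights, the infinite-horizon iterations preserve stability and converge monotonically.

### 1.2 Reinforcement learning

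For definite weights, the convergence of policy iteration goes back to Kleinman [6] and Hewer [7]. Lee [8] analyzed the standard deterministic regulator through the semidefinite order and obtained a geometric error bound, taking the Riccati solution as known. Jiang and Jiang [9] replaced policy evaluation by a regression on trajectory data.

The arguments for indefinite weights are heavier. Damm and Hinrichsen [10] and Freiling and Hochhaus [11] developed Newton's method for general stochastic Riccati equations, using the spectral theory of positive operators. Their theory also covers non-strict inequalities. In the deterministic case, Bu and Mesbahi [12] assume that a minimizer exists and combine a continuity argument with an eigenvector argument. The continuous-time analysis of Cao, Wang and Cao [13] quotes an existence theorem and a theorem on semidefinite eigenmatrices. The proof in [1] also quotes the existence of the stabilizing solution. It then derives three Lyapunov difference identities and excludes an unstable eigenmatrix by a Kronecker product and trace calculation.

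### 1.3 Contribution

The proof in [1] measures each iterate from the Riccati solution. The resulting Lyapunov inequality is only semidefinite, which is why a spectral argument is needed. We measure it from the strictly feasible LMI point that the hypotheses already provide. This gives a positive margin common to all gains.

The contributions are as follows.

(1) Under strict LMI feasibility and with stabilizing initial gains, one telescoping inequality gives stability of the iterates, monotonicity, and stability of the limit (Lemma 2 and Theorems 3–4). No Riccati existence theorem, Lyapunov criterion or eigenmatrix theorem is quoted. The whole proof is in Section 4.1 and uses only the elementary facts (3), (5) and (6).

(2) When the finite-horizon Riccati recursions have a regular solution, each iteration is exact after at most $T+1$ improvements, where $T$ is the horizon (Theorem 1).

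(3) With exact moments and a rank condition, these results hold for model-free iterations (Theorems 2 and 5).

We correct two formulas of [1], both concerning the second Riccati equation: a weight in its LMI, and its regression. Section 5 shows that the printed infinite-horizon versions fail. Remark 2 shows that the corrected LMIs cover every case in which the argument of [1] applies. The supplementary results of [1] on horizon limits and perturbed updates are not considered.

The ingredients are classical. Subtracting a quadratic storage function to make a cost positive is due to Willems [14]; see [15] for mean-field control and [16] for receding horizon control. Lemma 2 is a matrix counterpart of the properness test of Bertsekas and Tsitsiklis [17] for stochastic shortest paths. The monotonicity step and the error bound follow the pattern of [8], and the regression argument follows [1, 9]. Statements of the type of Theorem 3 belong to the theory of [10, 11]. What we offer is the short, self-contained proof.

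### 1.4 Notations

$\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, with the semidefinite order. $X^\dagger$ is the Moore–Penrose inverse, and $|x|_Q^2=x^\top Qx$. A linear map is *positive* if it sends positive semidefinite matrices to positive semidefinite matrices. Powers of maps denote composition. Matrices in $\mathbb S^{n+m}$ are split into state and control blocks, indexed by 1 and 2.

## 2 Problem Formulation

Agent $j\in\{1,\dots,N\}$ has state $x^j\in\mathbb R^n$, control $u^j\in\mathbb R^m$ and dynamics

$$x^j(k+1)=Ax^j(k)+Bu^j(k)+\big(Cx^j(k)+Du^j(k)\big)w^j(k).\tag{1}$$

The scalar Gaussian noises are independent and centered, with variance $\sigma^2$. The social stage cost is $\sum_j\mathbb E\big(|x^j-\Gamma x^{(N)}|_Q^2+|u^j|_R^2\big)$, where $x^{(N)}$ is the average state. The symmetric weights $Q,R$ may be indefinite. Put

$$Q_\Gamma=\Gamma^\top Q\Gamma-Q\Gamma-\Gamma^\top Q,\qquad Q_N=Q+\tfrac1NQ_\Gamma,\qquad \bar Q=Q+Q_\Gamma,$$

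$$\Pi_0(X)=[A\ \ B]^\top X[A\ \ B],\qquad \Pi_1(X)=\sigma^2[C\ \ D]^\top X[C\ \ D].$$

We treat the two Riccati equations together. A *pair* $(G,\Pi)$ consists of a matrix $G\in\mathbb S^{n+m}$ and a positive linear map $\Pi:\mathbb S^n\to\mathbb S^{n+m}$. The pairs of interest are

- the *individual pair* $\big(\operatorname{diag}(Q_N,R),\ \Pi_0+\Pi_1\big)$;
- the *mean pair at* $P\in\mathbb S^n$, namely $\big(\operatorname{diag}(\bar Q,R)+\Pi_1(P),\ \Pi_0\big)$.

For a gain $F\in\mathbb R^{m\times n}$, define

$$\mathcal T_F(X)=\begin{bmatrix}I\\F\end{bmatrix}^{\top}\big(G+\Pi(X)\big)\begin{bmatrix}I\\F\end{bmatrix},\qquad
\mathcal L_F(X)=\begin{bmatrix}I\\F\end{bmatrix}^{\top}\Pi(X)\begin{bmatrix}I\\F\end{bmatrix}.\tag{2}$$

With $A_F=A+BF$ and $C_F=C+DF$, the two pairs give, respectively,

$$\begin{aligned}
\mathcal T_F(X)&=Q_N+F^\top RF+A_F^\top XA_F+\sigma^2C_F^\top XC_F,\\
\mathcal T_F(X)&=\bar Q+F^\top RF+A_F^\top XA_F+\sigma^2C_F^\top PC_F.
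\end{aligned}$$

These are the policy evaluation maps of [1]. Since $\mathcal L_F$ is positive and

$$\mathcal T_F(X)-\mathcal T_F(Y)=\mathcal L_F(X-Y),\tag{3}$$

the map $\mathcal T_F$ preserves order.

Let $\Phi(X)$, $M(X)$, $\Upsilon(X)$ be the $11$, $21$ and $22$ blocks of $G+\Pi(X)$. The improved gain and the Riccati map are

$$\kappa(X)=-\Upsilon(X)^\dagger M(X),\qquad \mathcal R(X)=\mathcal T_{\kappa(X)}(X)=\Phi(X)-M(X)^\top\Upsilon(X)^\dagger M(X).$$

Call $X$ *regular* if $\Upsilon(X)\ge0$ and the range of $M(X)$ lies in that of $\Upsilon(X)$. This holds in particular when $\Upsilon(X)>0$. For regular $X$, completing the square gives

$$G+\Pi(X)=\operatorname{diag}(\mathcal R(X),0)+[-\kappa(X)\ \ I]^\top\Upsilon(X)[-\kappa(X)\ \ I],\tag{4}$$

and therefore

$$\mathcal R(X)\le\mathcal T_F(X)\quad\text{for every }F.\tag{5}$$

**Definition 1.** A gain $F$ is a *stabilizer* of a pair if $\mathcal L_F^t(I)\to0$ as $t\to\infty$. A solution of the ARE $X=\mathcal R(X)$ is *stabilizing* if $\kappa(X)$ is a stabilizer.

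For the individual pair, this is mean-square stability of (1) under $u=Fx$. For the mean pair, it is Schur stability of $A+BF$. These are the notions used in the two proofs of [1, Section 4.1].

If $F$ is a stabilizer, then $\mathcal L_F^t(X)\to0$ for every $X$, because $-\|X\|I\le X\le\|X\|I$. Hence $\mathrm{id}-\mathcal L_F$ is injective, and $\mathcal T_F$ has a unique fixed point $V_F$. By (3),

$$\mathcal T_F^t(X)=V_F+\mathcal L_F^t(X-V_F)\longrightarrow V_F\quad\text{for every }X.\tag{6}$$

The strategies studied in [1, 4] have the form $u^j=K(x^j-\mathbb Ex^j)+\bar K\,\mathbb Ex^j$. Here $K$ comes from the Riccati solution $P$ of the individual pair, and $\bar K$ from the Riccati solution $S$ of the mean pair at $P$. The second unknown of [1] is $\bar P=S-P$; adding the two equations written there gives the equation for $S$.

**Problem 1** (finite horizon). Compute the gains $K_k,\bar K_k$, $0\le k\le T$, by policy iteration, first from the model and then from data.

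**Problem 2** (infinite horizon). Do the same for the stationary gains $K,\bar K$.

## 3 Main results for Problem 1

### 3.1 Model-based policy iteration

Consider the recursion

$$X_k=\mathcal R(X_{k+1}),\qquad 0\le k\le T,\tag{7}$$

where the maps at step $k$ are those of the pair used at that step. The individual pair with $X_{T+1}=Q_N$ defines $P_k$ and the gain $K_k=\kappa(P_{k+1})$. The mean pair at $P_{k+1}$ with $X_{T+1}=\bar Q$ defines $S_k=P_k+\bar P_k$ and the gain $\bar K_k=\kappa(S_{k+1})$.

**Assumption 1.** In both recursions, $X_{k+1}$ is regular at every step $k$.

**Theorem 1.** Let Assumption 1 hold. For either recursion, choose arbitrary gains $F_k^0$ and set

$$X_{T+1}^i=X_{T+1},\qquad X_k^i=\mathcal T_{F_k^i}(X_{k+1}^i),\qquad F_k^{i+1}=\kappa(X_{k+1}^i).\tag{8}$$

Then $X_k\le X_k^{i+1}\le X_k^i$ for all $i\ge0$. Moreover, $X_k^i=X_k$ and $F_k^i=\kappa(X_{k+1})$ for $i\ge T+1-k$.

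*Proof.* Regularity of $X$ says that the quadratic form of $G+\Pi(X)$ is bounded below in $u$ for each fixed $x$. So it passes from $X$ to every larger matrix.

We use backward induction on $k$. The claims about $X_k^i$ are trivial at $T+1$. Assume them at $k+1$, and write $F=F_k^{i+1}$. By (3) and (5),

$$X_k\le\mathcal T_F(X_{k+1})\le\underbrace{\mathcal T_F(X_{k+1}^{i+1})}_{=\,X_k^{i+1}}\le\mathcal T_F(X_{k+1}^i)=\mathcal R(X_{k+1}^i)\le X_k^i .$$

If $i\ge T-k$, then $X_{k+1}^i=X_{k+1}$. Hence $F=\kappa(X_{k+1})$ and $\mathcal R(X_{k+1}^i)=X_k$, which forces $X_k^{i+1}=X_k$. ∎

### 3.2 Gain matrix approximation with unknown dynamics

A *sample* for a pair consists of square-integrable vectors $z=(x,u)$ and $x_+$ with

$$\mathbb E[x_+^\top Xx_+]=\mathbb E[z^\top\Pi(X)z]\quad\text{for all }X\in\mathbb S^n.\tag{9}$$

A transition of (1) whose state and input are independent of the current noise is a sample for the individual pair. Its expectation is a sample for the mean pair. As in the convergence theorems of [1], moments are taken to be exact.

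A finite family of samples satisfies the *rank condition* if its matrices $\mathbb E[zz^\top]$ span $\mathbb S^{n+m}$. This is the rank assumption of [1]. For each sample, consider the equation

$$\mathbb E\big[\,|x|_X^2-|x_+|_{X'}^2+2(u-Fx)^\top\Lambda_2x+|u|_{\Lambda_1}^2-|Fx|_{\Lambda_1}^2\big]=\mathbb E\big[x^\top\mathcal T_F(0)x\big],\tag{10}$$

where $X,X'\in\mathbb S^n$, $\Lambda_1\in\mathbb S^m$ and $\Lambda_2\in\mathbb R^{m\times n}$. Its coefficients involve only $G$, $F$ and the data.

**Lemma 1.** Under the rank condition, (10) holds for all samples if and only if

$$\Lambda_1=\Pi(X')_{22},\qquad\Lambda_2=\Pi(X')_{21},\qquad X=\mathcal T_F(X').$$

In that case $\kappa(X')=-(G_{22}+\Lambda_1)^\dagger(G_{21}+\Lambda_2)$.

*Proof.* By (9), the difference of the two sides of (10) is $\mathbb E[z^\top\Theta z]$ for a symmetric $\Theta$ that does not depend on the sample. The rank condition makes the equations equivalent to $\Theta=0$. Reading off the terms in $u$, and then putting $u=Fx$, gives

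$$\Theta_{22}=\Lambda_1-\Pi(X')_{22},\quad\Theta_{21}=\Lambda_2-\Pi(X')_{21},\quad
\begin{bmatrix}I\\F\end{bmatrix}^{\top}\Theta\begin{bmatrix}I\\F\end{bmatrix}=X-\mathcal T_F(X').$$

These three matrices vanish exactly when $\Theta$ does. ∎

The weight of the mean pair contains the unknown matrices $C,D$. To remove them, let $\Upsilon_k=\Upsilon(P_{k+1})$ be the block of the individual pair, and put

$$\hat G_k=\operatorname{diag}\big(\tfrac{N-1}{N}Q_\Gamma,0\big)+[-K_k\ \ I]^\top\Upsilon_k[-K_k\ \ I].$$

Applying (4) to the individual pair gives

$$\operatorname{diag}(\bar Q,R)+\Pi_1(P_{k+1})+\Pi_0(P_{k+1}+X)=\operatorname{diag}(P_k,0)+\hat G_k+\Pi_0(X).\tag{11}$$

Thus the pairs $(\hat G_k,\Pi_0)$, with terminal value $\frac{N-1}{N}Q_\Gamma$, generate the same gains as the mean pairs, and their value matrices are those of the mean pairs minus $P_k$.

**Theorem 2.** Let Assumption 1 hold, and let the samples of both kinds satisfy the rank condition at every time $k$. Solve (10) backward in time for $(X,\Lambda_1,\Lambda_2)$, with $F=F_k^i$ and $X'=X_{k+1}^i$. Set $X_k^i=X$ and update the gains by Lemma 1. After $T+1$ improvements, the individual pair returns $P_k,K_k,\Upsilon_k$. After $T+1$ more, the pairs $(\hat G_k,\Pi_0)$ return $\bar P_k,\bar K_k$.

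*Proof.* By Lemma 1 the procedure is (8). Apply Theorem 1 and (11). ∎

## 4 Main results for Problem 2

**Assumption 2.** There are $\tilde P,\tilde S\in\mathbb S^n$ such that

$$\operatorname{diag}(Q_N-\tilde P,R)+\Pi_0(\tilde P)+\Pi_1(\tilde P)>0,\tag{12}$$

$$\operatorname{diag}(\bar Q-\tilde S,R)+\Pi_0(\tilde S)+\Pi_1(\tilde P)>0.\tag{13}$$

Inequality (12) is the condition $\mathcal H>0$ of [1]. Inequality (13) is its condition $\bar{\mathcal H}>0$, with the state weight $\bar Q$ of the equation for $S$ in place of the printed $\frac{N-1}{N}Q_\Gamma$.

### 4.1 Model-based policy iteration

Fix any pair $(G,\Pi)$, and suppose that some $\tilde X\in\mathbb S^n$ and $c>0$ satisfy

$$G+\Pi(\tilde X)\ge\operatorname{diag}(\tilde X,0)+cI.\tag{14}$$

By (2), and by taking the $22$ block,

$$\mathcal T_F(\tilde X)\ge\tilde X+cI\ \text{ for every }F,\qquad\Upsilon(X)\ge cI\ \text{ for every }X\ge\tilde X.\tag{15}$$

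In particular, on the set $\{X\ge\tilde X\}$ inequality (5) holds and $\kappa,\mathcal R$ are continuous.

**Lemma 2.** Assume (14).

(i) If $F$ is a stabilizer, then $V_F\ge\tilde X$.

(ii) If $X\ge\tilde X$ and $\mathcal T_F(X)\le X$, then $F$ is a stabilizer and $V_F\le\mathcal T_F(X)$.

*Proof.* By (3) and (15), $\mathcal T_F^{s+1}(\tilde X)-\mathcal T_F^s(\tilde X)\ge c\,\mathcal L_F^s(I)$. Summing gives

$$\tilde X+c\sum_{s=0}^{t-1}\mathcal L_F^s(I)\le\mathcal T_F^t(\tilde X).\tag{16}$$

Together with (6), this proves (i). In (ii), order preservation gives $\mathcal T_F^t(\tilde X)\le\mathcal T_F^t(X)\le\mathcal T_F(X)$ for $t\ge1$. The series in (16) therefore has positive semidefinite terms and bounded partial sums, so $\mathcal L_F^s(I)\to0$. Now (6) gives $V_F\le\mathcal T_F(X)$. ∎

**Theorem 3.** Assume (14), and let $F^0$ be a stabilizer. Then the iteration

$$X^i=\mathcal T_{F^i}(X^i),\qquad F^{i+1}=-\Upsilon(X^i)^{-1}M(X^i)\tag{17}$$

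is well defined, and every $F^i$ is a stabilizer. The ARE has a unique stabilizing solution $X^*$, and

$$\tilde X\le X^*\le X^{i+1}\le X^i,\qquad X^i\to X^*,\qquad F^i\to F^*:=\kappa(X^*).$$

*Proof.* Suppose that $F^i$ is a stabilizer. Then $X^i=V_{F^i}\ge\tilde X$ by Lemma 2(i), so $F^{i+1}$ is defined. By (5),

$$\mathcal T_{F^{i+1}}(X^i)=\mathcal R(X^i)\le\mathcal T_{F^i}(X^i)=X^i.$$

Lemma 2 shows that $F^{i+1}$ is a stabilizer and that

$$\tilde X\le X^{i+1}\le\mathcal R(X^i)\le X^i.\tag{18}$$

By induction this holds for all $i$, so $X^i$ decreases to some $X^*\ge\tilde X$. By continuity, $F^i\to F^*$, and (18) gives $X^*=\mathcal R(X^*)=\mathcal T_{F^*}(X^*)$. By Lemma 2(ii), $F^*$ is a stabilizer.

For uniqueness, let $Y$ be any stabilizing solution. Then $Y=V_{\kappa(Y)}\ge\tilde X$, so $Y\le\mathcal T_F(Y)$ by (5). Iterating gives $Y\le V_F$ for every stabilizer $F$. Hence any two stabilizing solutions bound each other. ∎

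The main theorem of [1] follows by applying this to each of the two pairs.

**Theorem 4.**

(a) Assume (12). Let $(P^i,K^i)$ be the iteration (17) for the individual pair, started from any stabilizer. Then its ARE has a unique stabilizing solution $P$, with gain $K$. Every $K^i$ is a stabilizer, and

$$P\le P^{i+1}\le P^i,\qquad P^i\to P,\qquad K^i\to K.$$

(b) Assume also (13). Let $(S^i,\bar K^i)$ be the iteration (17) for the mean pair at $P$, started from any stabilizer. Then its ARE has a unique stabilizing solution $S$, with gain $\bar K$. Every $\bar K^i$ is a stabilizer, and

$$S\le S^{i+1}\le S^i,\qquad S^i\to S,\qquad\bar P^i:=S^i-P\to\bar P,\qquad\bar K^i\to\bar K.$$

*Proof.* Inequality (12) is (14) with $\tilde X=\tilde P$. So Theorem 3 gives (a), and also $P\ge\tilde P$. Hence $\Pi_1(P)\ge\Pi_1(\tilde P)$, and (13) implies (14) for the mean pair at $P$ with $\tilde X=\tilde S$. Theorem 3 gives (b). ∎

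In [1] the update of $\bar K^i$ is written implicitly, using $R^{-1}$. Multiplying it by $R$ gives (17), which does not require $R$ to be invertible.

**Remark 1** (rate). By (18), (5) and (3), $X^{i+1}-X^*\le\mathcal L_{F^*}(X^i-X^*)$. Therefore

$$0\le X^i-X^*\le\mathcal L_{F^*}^i(X^0-X^*).$$

In finite dimensions, powers of a linear map that tend to zero do so geometrically. So both iterations converge at least geometrically.

**Remark 2** (strength of the hypothesis). The proofs in [1, Section 4.1] use the LMIs only to obtain stabilizing solutions $P,S$ whose blocks $\Upsilon$ are positive definite. Assumption 2 holds whenever such solutions exist.

To see this, let $X^*$ be such a solution for any pair, and solve $Y-\mathcal L_{F^*}(Y)=I$. By (4), the matrix $G+\Pi(X^*)-\operatorname{diag}(X^*,0)$ is positive semidefinite with kernel $\{(x,F^*x)\}$. Replacing $X^*$ by $X^*-\varepsilon Y$ adds $\varepsilon\big(\operatorname{diag}(Y,0)-\Pi(Y)\big)$, whose quadratic form on that kernel is $\varepsilon|x|^2$. By a Schur complement, the sum is positive definite for all small $\varepsilon>0$.

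For the mean pair, this yields $\tilde S$ satisfying (13) with $P$ in place of $\tilde P$. For the individual pair, it yields solutions $\tilde P$ of (12) arbitrarily close to $P$. A sufficiently close one preserves (13).

**Remark 3** (the closed loop). Let $F$ and $\bar F$ be stabilizers of the individual and mean pairs, and apply $u=F(x-\mathbb Ex)+\bar F\,\mathbb Ex$ in (1). The mean $\mu_k=A_{\bar F}^k\mu_0$ decays geometrically. The covariance obeys

$$\Sigma_{k+1}=\mathcal L_F^*(\Sigma_k)+\sigma^2C_{\bar F}\mu_k\mu_k^\top C_{\bar F}^\top,$$

where $\mathcal L_F^*$ is the adjoint of the operator of the individual pair. This is a stable recursion with summable input, so $\sum_k\mathbb E|x(k)|^2<\infty$. Thus every combination $(K^i,\bar K^{i'})$ is closed-loop $L^2$-stabilizing in the sense of [1].

### 4.2 Gain matrix approximation with unknown dynamics

Let $\hat G$ be the matrix $\hat G_k$ of Section 3.2, formed with the limits $K$ and $\Upsilon(P)$ of the first iteration. As in [1], the second iteration uses these limits exactly.

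**Theorem 5.** Let Assumption 2 hold, let the initial gains be stabilizers, and let the samples of both kinds satisfy the rank condition. At step $i$, solve (10) by least squares with $F=F^i$ and $X'=X$, and update the gain by Lemma 1. Then every regression has full column rank. The individual pair generates $(P^i,K^i)$, and the pair $(\hat G,\Pi_0)$ generates $(\bar P^i,\bar K^i)$. All conclusions of Theorem 4 therefore hold for these sequences.

*Proof.* Equations (10) are linear in $(X,\Lambda_1,\Lambda_2)$. If $F^i$ is a stabilizer, Lemma 1 shows that they have exactly one solution, with $X=V_{F^i}$. So the coefficient matrix has full column rank, and the step coincides with (17). The claim follows by induction from Theorem 4 and the stationary form of (11). ∎

## 5 Numerical Examples

All examples are scalar and can be checked by hand.

### 5.1 A negative control weight

Take $A=B=D=\sigma=1$, $C=0$, $N=3$, $\Gamma=3$, $Q=2$ and $R=-3$. Then $Q_N=4$ and $\bar Q=8$, and Assumption 2 holds with $\tilde P=4$, $\tilde S=0$. Starting from $K^0=-\frac12$ and $\bar K^0=-1$, we obtain the following values.

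| | $i=0$ | $i=1$ | limit |
|---|---|---|---|
| $P^i$ | $13/2$ | $1093/182\approx6.0055$ | $6$ |
| $S^i$ | $11$ | $1931/187\approx10.3262$ | $4+2\sqrt{10}\approx10.3246$ |

### 5.2 The weight in the second LMI

Take $A=C=D=0$, $B=1$, $N=2$, $\Gamma=3$, $Q=-1$ and $R=3$. Then $Q_N=-\frac52$, $\bar Q=-4$ and $\frac{N-1}{N}Q_\Gamma=-\frac32$. At $\tilde P=\tilde S=-\frac{11}4$, the two matrices printed in [1] are $\operatorname{diag}(\frac14,\frac14)$ and $\operatorname{diag}(\frac54,\frac14)$, so the printed assumption holds.

However, the stabilizer $\bar K^0=\frac12$ gives $S^0=-\frac{13}3$, then $\bar K^1=0$ and $S^1=-4>S^0$. So Theorem 4(b) is false with the printed weight. Part (a) is unaffected.

### 5.3 The regression for the mean

In the scalar case, the infinite-horizon mean regression of [1, Section 4.2] has rows

$$\big(x^2-x_+^2,\ \ 2xu,\ \ u^2+(\bar K^ix)^2\big),\qquad x_+=Ax+Bu.$$

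Take $A=\frac54$, $B=1$ and the stabilizer $\bar K^0=-\frac34$. Every row is then orthogonal to $(1,\frac54,1)$, so this regression is singular whatever the data. For this reason we use (10) for both pairs. For the individual pair, (10) is the regression of [1].

## 6 Conclusion

Under a strict LMI, every gain satisfies $\mathcal T_F(\tilde X)\ge\tilde X+cI$. Summing this inequality shows that a gain is stabilizing as soon as its evaluation map does not increase some matrix above $\tilde X$. Starting from stabilizing gains, this one observation yields the stability and monotone convergence of both policy iterations, together with the existence of their stabilizing Riccati solutions. With exact moments and the rank condition, the model-free iterations generate the same sequences. Finite-sample errors are not analyzed here.
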